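# Rapid Mixing of MCMC for Structure Learning in Thin Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain Monte Carlo is the standard way to sample the structure of a Bayesian network from its posterior, but little is known about when it takes polynomial time. We show that this depends on the width of the graphs that the posterior favors. Suppose the posterior gives probability $p$ to the DAGs whose skeleton lies in some graph of pathwidth $w$. Then, for every data set of $N$ records on $n$ categorical variables, with bounded arity and indegree, structure-MCMC has relaxation time $e^{O(w(N+\log n))}/p$. The sampler does not know the graph, and every node may be a parent of every other. Under a margin condition, treewidth replaces pathwidth, and resampling a constant number of nodes jointly removes the dependence on $N$. We also prove that the exponential dependence on pathwidth is necessary for local chains, and that with unrestricted scores sampling is NP-hard already at pathwidth two. Layering-MCMC inherits the upper bounds once a resampling move is added. With its original moves it can be exponentially slower than structure-MCMC.

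## 1 INTRODUCTION

Bayesian structure learning summarizes data by a posterior distribution over directed acyclic graphs (DAGs). Madigan and York (1995) sampled this distribution by changing one arc at a time, a method now called *structure-MCMC*. Later samplers make larger moves (Grzegorczyk and Husmeier, 2008; Goudie and Mukherjee, 2016) or collapse the state space to node orderings (Friedman and Koller, 2003) or ordered partitions (Kuipers and Moffa, 2017). Viinikka and Koivisto (2020) collapsed it further in *layering-MCMC*, and asked whether this substantially improves mixing.

The evidence on such questions is mostly experimental. The closest theoretical work is by Zhou and Chang (2023), who proved rapid mixing for a chain on Markov equivalence classes of Gaussian networks. They allow weak signals and slowly growing degrees. However, they bound the degrees of the minimal I-map for *every* node ordering, which excludes even a first-order Markov chain.

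Small width would be a natural condition, but two results seem to limit its use. Finding the best DAG *subject to* a width bound is NP-hard (Dasgupta, 1999; Korhonen and Parviainen, 2013). The polynomial-time algorithm of Ordyniak and Szeider (2013) needs small treewidth of the graph of *all candidate arcs*, and that graph is often complete. These results leave the following question open:

> Does MCMC mix rapidly when all arcs are allowed, but the posterior happens to favor a thin network?

We show that it does. Our main result, Theorem 5, bounds the relaxation time by
$$4n^2\rho^{2w+2}/p .$$
Here $w$ is the pathwidth of any graph $H$, $p$ is the posterior probability that all arcs lie in $H$, and $\rho$ bounds the weight that one node can gain by taking parents. The result assumes nothing about the source of the data. With standard scores and $N=O(\log n)$ records, $\rho$ is polynomial in $n$.

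The proof rests on one observation. An *arbitrary* DAG can be spliced with a thin DAG along a separator of the latter, and both resulting graphs are acyclic. This enables the encoding method of Jerrum and Sinclair (1989). Berger et al. (2005) used that method for spin systems whose interaction graph has small cutwidth. Here all nodes interact, and only the destination of each path needs to be thin.

Section 4 uses the same observation to handle bounded treewidth at any sample size, given a margin condition. Section 5 verifies the hypotheses for data from faithful networks, including Markov chains and polytrees. Section 6 gives the lower bounds.

## 2 PRELIMINARIES

We first fix the posteriors, the chains, and the two notions of width.

### 2.1 MODULAR POSTERIORS

Let $V$ be a set of $n\ge2$ nodes. Each node $v$ has a family $\mathcal G_v$ of possible parent sets, which includes $\emptyset$ and whose members have size at most $K$. Write $L:=\sum_v|\mathcal G_v|$. Let $\mathcal G$ consist of the DAGs $G$ with parent sets $G_v\in\mathcal G_v$. A *modular posterior* has the form
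$$\pi(G)\propto\prod_{v\in V}\pi_v(G_v),\qquad G\in\mathcal G,$$
with positive weights, scaled so that $\pi_v(\emptyset)=1$. Define
$$\rho:=\max_{v\in V,\ P\in\mathcal G_v}\ \sum_{P\subseteq P'\in\mathcal G_v}\frac{\pi_v(P')}{\pi_v(P)} .$$
In particular, $\sum_P\pi_v(P)\le\rho$ for every $v$.

For an undirected graph $H$ on $V$, let $p_H$ be the posterior probability that the skeleton of $G$ is a subgraph of $H$. Let $G^v$ be the DAG obtained from $G$ by making $v$ a root, that is, by deleting the arcs into $v$.

**Lemma 1.** *Fix $K$ and a bound on the arity of the variables. Use the BIC score, or the BDeu score with a fixed equivalent sample size. Use a modular prior whose factors do not increase when parents are added. Then $\ln\rho=O(N+\log n)$ for every data set of $N$ records.*

*Proof.* A node has at most $n^K$ parent sets, so it suffices to bound each ratio in the definition of $\rho$ by $e^{O(N)}$. Let $v$ have arity $q$. For BIC, the maximized likelihood lies in $[q^{-N},1]$, and the penalty grows with the parent set.

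For BDeu, the marginal likelihood is at most 1. To bound it below, fix a parent configuration with total pseudocount $a$, and list its records in round-robin order of the value of $v$. The $(j+1)$th occurrence of a value has predictive probability at least
$$\frac{a/q+j}{a+q(j+1)}\ \ge\ \frac{a}{q(a+q)},$$
which is a positive constant. □

### 2.2 MOVES AND RELAXATION TIME

The *Dirichlet form* of a $\pi$-reversible transition matrix $\mathsf P$ is
$$\mathcal E(f):=\tfrac12\sum_{x,y}\pi(x)\mathsf P(x,y)\big(f(x)-f(y)\big)^2 .$$
The *relaxation time* $\tau$ is the least number with $\operatorname{Var}_\pi f\le\tau\,\mathcal E(f)$ for all $f$. A lazy chain started at any state $x$ is within total variation distance $\varepsilon$ of $\pi$ after $\lceil\tau\ln(1/(\varepsilon\pi(x)))\rceil$ steps (Levin and Peres, 2017, Ch. 12). Taking $f$ to be the indicator of a set $\mathcal X$ gives
$$\tau\ \ge\ \frac{\pi(\mathcal X)(1-\pi(\mathcal X))}{\sum_{x\in\mathcal X,\,y\notin\mathcal X}\pi(x)\mathsf P(x,y)} .\tag{1}$$

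An upper bound for one move extends, up to a constant factor, to every mixture of reversible moves that selects it with constant probability. We consider three moves.

**Arc move.** This is a Metropolis–Hastings step of structure-MCMC. Whenever we use it, we assume that each $\mathcal G_v$ is closed under subsets. We need only that $\pi(G)\mathsf P(G,G')\ge\min\{\pi(G),\pi(G')\}/n^2$ when $G'$ is $G$ with one arc deleted.

**Block move.** Draw a uniformly random set $Q$ of $k$ nodes and resample their parent sets from the conditional posterior (Goudie and Mukherjee, 2016). The Dirichlet form is $\binom nk^{-1}\sum_Q\mathcal V_Q(f)$, where
$$\mathcal V_Q(f):=\mathbb E_\pi(f-\mathbb E_Qf)^2$$
and $\mathbb E_Q$ is the expectation given the parent sets outside $Q$. For fixed $k$ a step takes polynomial time. The case $k=1$ is the *node move*.

**Collapsed move.** The *root-partition* of a DAG is obtained by repeatedly removing all roots. Its *$M$-layering* greedily merges consecutive parts into layers of at most $M$ nodes, while a larger part forms a layer alone. Given a layering, draw a DAG from the conditional posterior (Viinikka and Koivisto, 2020, Sect. 3.4), apply a DAG move, and return the new layering.

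A function of the layering is also a function of the DAG, with the same variance and the same Dirichlet form. Hence the collapsed version of a move has no larger relaxation time, for any $M$. This is the familiar benefit of collapsing (Liu, 1994).

### 2.3 PATHWIDTH AND TREEWIDTH

A *separation* of $H$ is a partition $(A,S,C)$ of $V$ with no edge between $A$ and $C$. We use two standard consequences of nice path and tree decompositions; see Bodlaender (1998) for background.

If $H$ has pathwidth at most $w$, it has a *sweep*. This is a sequence of $2n+1$ separations from $(\emptyset,\emptyset,V)$ to $(V,\emptyset,\emptyset)$, all with $|S|\le w+1$, in which each step moves one node from $C$ to $S$ or from $S$ to $A$.

If $H$ has treewidth at most $w$, then for every $D\subseteq V$ and integer $1\le r\le|D|$ there is a separation with
$$|S|\le w+1,\qquad r\le|A\cap D|\le2r .\tag{2}$$
To find it, let $S$ be a lowest bag below which at least $r$ nodes of $D$ have been forgotten, and let $A$ consist of all nodes forgotten below it.

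## 3 THIN POSTERIORS

We transform an arbitrary DAG into a thin one by sweeping a few temporary roots across the nodes. We then show that these paths overload no transition.

### 3.1 SPLICING TWO DAGS

**Definition 1.** Let $G,T\in\mathcal G$, and let $(A,S,C)$ be a separation of the skeleton of $T$. The *splice* $Y$ and its *complement* $Y'$ are given by
$$(Y_v,Y'_v):=\begin{cases}(T_v,G_v)&\text{if }v\in A,\\(\emptyset,\emptyset)&\text{if }v\in S,\\(G_v,T_v)&\text{if }v\in C.\end{cases}$$

Any number of arcs of $G$ may run between $A$ and $C$, in both directions.

**Example 1.** Let $T$ be the path $1\to2\to3\to4\to5$, let $G$ be its reversal, and let $A=\{1,2\}$ and $S=\{3\}$. Then $Y$ has the arcs $1\to2$ and $5\to4$, and $Y'$ is $1\leftarrow2\leftarrow3\to4\to5$.

**Lemma 2.** *Both $Y$ and $Y'$ are acyclic, and*
$$\pi(G)\pi(T)=\pi(Y)\pi(Y')\prod_{u\in S}\pi_u(G_u)\pi_u(T_u).\tag{3}$$

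*Proof.* A cycle of $Y$ avoids the roots $S$. Every node of $A$ has its $Y$-parents in $A\cup S$. Following parents, we see that a cycle meeting $A$ lies inside $A$, and so is a cycle of $T$. Any other cycle lies inside $C$ and is a cycle of $G$. Thus $Y$ is acyclic, and exchanging $A$ and $C$ gives the same for $Y'$. The identity holds node by node. □

### 3.2 A VARIANCE INEQUALITY

Measure the sensitivity of $f$ to making one node a root by
$$\mathcal D(f):=\sum_{v\in V}\mathbb E_\pi\big(f(G)-f(G^v)\big)^2 .$$

**Proposition 3.** *If $H$ has pathwidth at most $w$, then every $f$ satisfies*
$$\operatorname{Var}_\pi f\ \le\ \frac{4n\rho^{2w+1}}{p_H}\,\mathcal D(f).$$

*Proof.* Draw $G$ from $\pi$. Independently, draw $T$ from $\pi$ conditioned on its skeleton lying in $H$. Fix a sweep of $H$, and let $Y^{(0)},\ldots,Y^{(2n)}$ be the corresponding splices. These are DAGs, with $Y^{(0)}=G$ and $Y^{(2n)}=T$. By independence and the Cauchy–Schwarz inequality,
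$$\operatorname{Var}_\pi f\le\mathbb E\big(f(G)-f(T)\big)^2\le2n\sum_{j=1}^{2n}\mathbb E\big(f(Y^{(j)})-f(Y^{(j-1)})\big)^2 .\tag{4}$$

Fix a step $j$, and let $v$ be the node it moves. Of the two separations involved, let $(A,S,C)$ be the one with $v\in S$. Denote its splice by $Y$ and its complement by $Y'$. Let $Z$ be the splice for the other separation. Then $Z^v=Y$. Moreover, $Z_v=G_v$ if $v$ enters $S$ at this step, and $Z_v=T_v$ if it leaves.

The pair $(G,T)$ is determined by $Z$, by $Y'$, and by the other $2|S|-1$ parent sets among $G_u,T_u$ for $u\in S$. Since $\pi(Z)=\pi(Y)\pi_v(Z_v)$, identity (3) expresses $\pi(G)\pi(T)$ as $\pi(Z)\pi(Y')$ times the weights of those parent sets. Summing over the DAGs $Y'$ contributes at most 1. Summing over each parent set contributes at most $\rho$. Therefore
$$\Pr[Z=z]\le\rho^{2w+1}\pi(z)/p_H\qquad\text{for all }z\in\mathcal G .$$

The $j$th expectation in (4) is thus at most $\rho^{2w+1}/p_H$ times the term of $v$ in $\mathcal D(f)$. Each node is moved twice, and the claim follows. □

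### 3.3 BOUNDING THE RELAXATION TIME

**Lemma 4.** *The node move satisfies $\mathcal D(f)\le n\rho\,\mathcal E(f)$. The arc move satisfies $\mathcal D(f)\le Kn^2\rho\,\mathcal E(f)$.*

*Proof.* The node move takes $G$ to $G^v$ with probability at least $1/(n\rho)$, which gives the first bound.

For the second, pass from $G$ to $G^v$ by deleting the at most $K$ arcs into $v$ in a fixed order. Cauchy–Schwarz along this path costs a factor $K$. If the path uses a transition from $Z$ to $Z'$, then $G$ agrees with both DAGs outside $v$, and $G_v\supseteq Z_v\supseteq Z'_v$. By the definition of $\rho$, such DAGs $G$ have total probability at most $\rho\min\{\pi(Z),\pi(Z')\}$. This is at most $n^2\rho\,\pi(Z)\mathsf P(Z,Z')$. □

Together with Proposition 3, this gives the main theorem.

**Theorem 5.** *Let $\pi$ be any modular posterior, and let $H$ be any graph of pathwidth at most $w$. The node move, and its collapsed version on $M$-layerings for every $M$, have relaxation time at most*
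$$4n^2\rho^{2w+2}/p_H .$$
*Structure-MCMC has relaxation time at most $4Kn^3\rho^{2w+2}/p_H$.*

These chains sample the whole posterior, including its mass outside $H$.

In the setting of Lemma 1, suppose $N=O(\log n)$ and $p_H\ge n^{-O(1)}$. The bound is then polynomial if $H$ has bounded pathwidth. It is $n^{O(\log n)}$ if $H$ has bounded treewidth and $n^{O(\sqrt n)}$ if $H$ is planar, because such graphs have pathwidth $O(\log n)$ and $O(\sqrt n)$, respectively (Bodlaender, 1998).

## 4 BLOCK MOVES

The factor $\rho$ can grow exponentially with the sample size. We next give a condition under which larger moves remove this factor and bounded treewidth suffices.

### 4.1 MARGINS

Let $s(G):=\sum_v\ln\pi_v(G_v)$ and $\Gamma:=\max_{v,P}\ln\pi_v(P)$. Let $d(G,G')$ be the number of nodes whose parent sets differ in $G$ and $G'$.

**Definition 2.** A nonempty family $\mathcal T\subseteq\mathcal G$ with common skeleton $H$ is *$b$-local* if it is a Cartesian product over a partition of $V$ into *cells*, each connected in $H$ and of size at most $b$. The posterior has *margin* $\gamma>0$ at $\mathcal T$ if the members of $\mathcal T$ share a score $s^*$ and
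$$s(G)\le s^*-\gamma\,d(G,\mathcal T)\qquad\text{for all }G\in\mathcal G .$$

A single DAG is 1-local. Larger cells accommodate Markov equivalence. The margin is a stability condition in the spirit of Bilu and Linial (2012).

Throughout this section, assume margin $\gamma$ at a $b$-local family $\mathcal T$ whose skeleton has treewidth at most $w$. Put
$$r:=\big\lceil2(w+1)(b+2\Gamma/\gamma)\big\rceil,\qquad k:=\min\{3r,n\}.$$
The block size $k$ is unchanged when all scores are multiplied by a common factor.

**Lemma 6.** *For every $G\notin\mathcal T$ there is a DAG $\phi(G)$ with $1\le d(G,\phi(G))\le k$ and*
$$s(\phi(G))\ge s(G)+\tfrac\gamma4\,d(G,\phi(G)).$$

*Proof.* Let $T\in\mathcal T$ be nearest to $G$, and let $D$ be the set of nodes where they differ. If $|D|<r$, take $\phi(G)=T$. Otherwise take a separation as in (2), put $a:=|A\cap D|$, and form $Y$ and $Y'$.

At most $(w+1)b$ nodes lie in cells that meet $S$. Every other cell that meets $A$ lies inside $A$. On such a cell $Y'$ agrees with $G$. Since $\mathcal T$ is a product, no member of $\mathcal T$ is closer to $G$ on that cell than $T$ is. Hence $d(Y',\mathcal T)\ge a-(w+1)b$. By (3) and the margin,
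$$\begin{aligned}s(Y)-s(G)&\ge s^*-s(Y')-2(w+1)\Gamma\\&\ge\gamma\big(a-(w+1)b\big)-2(w+1)\Gamma\ \ge\ \gamma a/2 .\end{aligned}$$
Also $d(G,Y)\le a+w+1\le\min\{2a,3r\}$. So we may take $\phi(G)=Y$. □

Thus local search with $k$-node moves has no false optima. Best-improvement search from the empty DAG reaches $\mathcal T$ within $4n\Gamma/\gamma$ moves.

### 4.2 MIXING AT ANY SAMPLE SIZE

We route probability along improving moves, as Yang et al. (2016) and Zhou and Chang (2023) do.

**Theorem 7.** *If $\gamma\ge4\ln(4L)$, then the block move of size $k$ and its collapsed versions have relaxation time at most*
$$(32+3k)\binom nk .$$
*The node move and structure-MCMC have relaxation time $(n\rho)^{O(k)}$.*

*Proof.* Let $\phi$ fix the members of $\mathcal T$, and let $\psi(G)\in\mathcal T$ be the limit of its iterates from $G$. Write $\Sigma:=\sum_{|Q|=k}\mathcal V_Q(f)$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$.

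At most $L^j$ DAGs are at distance $j$ from a given DAG $Y$. So Lemma 6 gives
$$\sum_{G\ne Y:\ \phi(G)=Y}\pi(G)\le\pi(Y)\sum_{j\ge1}L^j(4L)^{-j}=\pi(Y)/3 .\tag{5}$$

Let $g:=f-f\circ\phi$, which vanishes on $\mathcal T$. Assign each $G\notin\mathcal T$ to a block $Q$ containing the nodes that $\phi$ changes. The function $\mathbb E_Qf$ takes the same value at $G$ and $\phi(G)$, so
$$g(G)^2\le2(f-\mathbb E_Qf)^2(G)+2(f-\mathbb E_Qf)^2(\phi(G)).$$
Summing and using (5) gives $\|g\|^2\le\frac83\Sigma$. Iterating (5) gives $\|g\circ\phi^j\|^2\le3^{-j}\|g\|^2$. Since $f-f\circ\psi=\sum_{j\ge0}g\circ\phi^j$, we obtain
$$\|f-f\circ\psi\|^2\le(1-3^{-1/2})^{-2}\|g\|^2\le16\Sigma .$$

Next let $\bar f$ be the mean of $f$ over $\mathcal T$. Conditioned on $\mathcal T$, the posterior is a product measure. By the Efron–Stein inequality, $\sum_{T\in\mathcal T}\pi(T)(f(T)-\bar f)^2$ is at most a sum of one term per cell. In that term, $\bar f$ is replaced by the mean of $f$ over the choices in the cell.

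Replacing this mean by $\mathbb E_Qf$, for a block $Q$ containing the cell, can only increase the term. The term is therefore at most $\mathcal V_Q(f)$. A block contains at most $k$ cells, so the total is at most $k\Sigma$. By (5), $\pi(\psi^{-1}(T))\le\frac32\pi(T)$, and hence $\|f\circ\psi-\bar f\|^2\le\frac32k\Sigma$. Altogether,
$$\operatorname{Var}_\pi f\le\|f-\bar f\|^2\le(32+3k)\Sigma ,$$
which is the first claim.

For the second claim, make the nodes of $Q$ roots one at a time. The final DAG depends only on the parent sets outside $Q$. Every intermediate DAG has a distribution bounded by $\rho^k\pi$. Hence $\mathcal V_Q(f)\le k\rho^k\mathcal D(f)$, and Lemma 4 applies. □

## 5 DATA FROM A NETWORK

We now check the hypotheses of Theorems 5 and 7 in a statistical model.

### 5.1 THE SETTING

Fix $K$, an arity bound, and $\theta>0$. Let the records be independent draws from a distribution that factorizes along a DAG $T$ whose skeleton $H$ has maximum degree at most $K$. Let $\mathcal T$ be the Markov equivalence class of $T$, that is, the DAGs with the same skeleton and v-structures.

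We assume that the conditional mutual information satisfies $I(X_u;X_v\mid X_P)\ge\theta$, for $P\subseteq V\setminus\{u,v\}$ of size at most $K$, in two cases:

- $u$ and $v$ are adjacent;
- $u$ and $v$ are nonadjacent and have a common neighbor $t$ such that $t\in P$ holds exactly if $u\to t\leftarrow v$.

This is a discrete form of restricted strong faithfulness (Uhler et al., 2013). For example, it holds with $\theta$ independent of $n$ for a stationary binary Markov chain with a fixed flip probability in $(0,1/2)$.

All parent sets of size at most $K$ are allowed, and the score is BIC or BDeu. The prior has a factor $e^{-\lambda N}$ per arc, for a fixed $0<\lambda\le\theta/(2K^2)$. When $N=\Theta(\log n)$, this is the usual sparsity prior of $n^{-\Theta(1)}$ per arc.

Call $v$ *flawed* in $G$ if $G$ and $T$ differ in the neighbors of $v$, in the adjacencies among these neighbors, or in the v-structures with head $v$. Let $F(G)$ be the set of flawed nodes.

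**Lemma 8.** *There is a constant $c$ such that, if $N\ge c\ln n$, then with probability at least $1-1/n$ we have $\Gamma=O(N)$ and*
$$s(G)\le s(T)-\gamma_0|F(G)|\quad\text{for all }G\in\mathcal G,\qquad\gamma_0:=\frac{\lambda N}{2(K+2)} .$$

*Proof.* For both scores, the local log-score has the form $h(P\cup\{v\})-h(P)$, where $-h(U)/N$ is the empirical entropy of $X_U$ up to $O(\log N/N)$. Write $h(U)=-N\operatorname{Ent}(X_U)+e(U)$, using the true entropy. Fix any $\eta>0$. If $c$ is large enough, Hoeffding's inequality and a union bound give $|e(U)|\le\eta N$ for all $|U|\le K+1$, with the stated probability. In particular $\Gamma=O(N)$.

*The entropy terms.* Let $G$ have $x$ extra and $y$ missing adjacencies. Let $z$ count the paths $u-t-v$ that are induced in both skeletons and form a v-structure in exactly one of the DAGs. Each wrong adjacency accounts for its two ends and at most $K$ common neighbors in $H$. Hence $|F(G)|\le(K+2)(x+y+z)$.

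Fix a topological order of $G$. By the chain rule, the entropy terms make $G$ lose
$$N\sum_vI(X_v;X_{\mathrm{pred}(v)}\mid X_{G_v})$$
relative to $T$. For each of the $y+z$ missing edges and wrong paths, the later end $v$ contributes at least $\theta$ to the sum. For a wrong path this holds because $t\in G_v$ exactly if the path is not a v-structure of $G$.

A node is an end of at most $K^2$ such edges and paths. Including the prior, the loss is therefore at least
$$N\theta(y+z)/K^2+\lambda N(x-y)\ge\lambda N(x+y+z)\ge2\gamma_0|F(G)| .$$

*The error terms.* We use characteristic imsets (Hemmecke et al., 2012). Let $\mathcal C(G)$ consist of the sets $U$ that have an *apex* $v\in U$ with $U\setminus\{v\}\subseteq G_v$. By acyclicity the apex is unique. Let $J$ be the Möbius inverse of $e$. Then the errors of $G$ add up to $\sum_{U\in\mathcal C(G)}J(U)$, and $|J(U)|\le2^{K+1}\eta N$.

Suppose $U$ has an unflawed apex $v$ in one of $G$ and $T$. Let $t$ be a sink of the subgraph that the other DAG induces on $U$. If some other node $u\in U$ were nonadjacent to $t$, then $u\to v\leftarrow t$ would be a v-structure in both DAGs, contrary to the choice of $t$. So $t$ is an apex of $U$ in the other DAG.

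Thus $\mathcal C(G)$ and $\mathcal C(T)$ differ in at most $2^{K+1}|F(G)|$ sets, and the errors differ by at most $4^{K+1}\eta N|F(G)|$. For small enough $\eta$ this is at most $\gamma_0|F(G)|$. □

### 5.2 TWO CLASSES OF NETWORKS

**Theorem 9.** *Fix $b$. There is a constant $c$ such that, if $N\ge c\ln n$, the following hold with probability at least $1-1/n$.*

*(a) If $H$ has no triangle, then $p_H\ge1/2$.*

*(b) Suppose the arcs of $T$ that lie in no v-structure form components of at most $b$ nodes. Then $\mathcal T$ is $b$-local, and the posterior has a margin $\gamma\ge4\ln(4L)$ at $\mathcal T$ with $\Gamma/\gamma=O(1)$.*

*Proof.* All members of $\mathcal T$ have the same score.

(a) Let $W$ be the set of nodes with at most one parent in $T$. It induces a forest. Call a tree of this forest *free* if no arc of $T$ enters it. Free trees can be rerooted independently within $\mathcal T$, so $|\mathcal T|$ is at least the product of their sizes.

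We count the DAGs $G$ with $j$ flawed nodes. There are at most $L^j$ choices for $F=F(G)$ and its parent sets. Since $H$ has no triangle, an unflawed node outside $W$ has $G_v=T_v$, and an unflawed node in $W$ has at most one parent. It remains to orient the trees induced by $W\setminus F$, and each orientation is determined by its root.

At most $Kj$ of these trees are adjacent to $F$, and each has at most $n$ possible roots. The others are whole trees of the forest on $W$, and their roots are forced unless they are free. So there are at most $|\mathcal T|(Ln^K)^j$ such DAGs. For large $c$ we have $e^{\gamma_0}\ge2Ln^K$, and Lemma 8 gives $\pi(\mathcal T)\ge1/2$.

(b) Take the stated components as cells. Call a cell *clean* in $G$ if no node in it or adjacent to it is flawed. An arc of $T$ between two cells belongs to a v-structure. So if either cell is clean in $G$, then $G$ contains that arc.

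For each cell choose a DAG in which the cell is clean, and take the cell's parent sets from that DAG. This yields an orientation $T'$ of $H$ with the v-structures of $T$. We claim that $T'$ is acyclic.

A shortest directed cycle of $T'$ is chordless. If it had length at least four, $T$ would have a v-structure on it that $T'$ lacks. A triangle across three cells is oriented as in $T$. A triangle with at least two nodes in one cell is oriented as in the DAG chosen for that cell. Hence there is no cycle, and $T'\in\mathcal T$.

Choosing members of $\mathcal T$ shows that $\mathcal T$ is $b$-local. Choosing $G$ on its clean cells and $T$ elsewhere shows that $d(G,\mathcal T)\le b(K+1)|F(G)|$. By Lemma 8 we may take $\gamma=\gamma_0/(b(K+1))$. □

Consequently, at $N=\Theta(\log n)$ with a large enough constant, structure-MCMC mixes in polynomial time from every start on two classes of networks. They are the triangle-free networks of bounded pathwidth and the networks in (b) of bounded treewidth. On all polytrees in our setting it mixes in $n^{O(\log n)}$ steps. For the second class, block moves of constant size have polynomial relaxation time at every larger sample size as well.

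## 6 LOWER BOUNDS

We show that the roles of $w$, of $\rho$, and of the added move are all essential.

### 6.1 DEPENDENCE ON PATHWIDTH

**Proposition 10.** *Let $H$ be a connected bipartite graph with $m$ edges, maximum degree $\Delta$, and pathwidth $w$. Let $\mu\ge36m^2$. There is a modular posterior with $p_H=1$ and $\rho=1+\mu^\Delta$ on which every reversible chain that changes at most $k\le w$ parent sets per step has $\tau\ge\mu^{(w-k+1)/2}$.*

*Proof.* Let each node $v$ either be a root or take all its neighbors as parents, with weight $\mu^{\deg v}$. Represent a DAG by the set $W$ of non-roots on the left side together with roots on the right side. An edge carries no arc exactly if it crosses the cut of $W$. Let $\delta(W)$ count these edges.

The two best DAGs are $W=\emptyset$ and $W=V$. The crossing edges determine $W$ up to complement. So for $c\ge1$,
$$\pi(\delta\ge c)\le\sum_{j\ge c}(m/\mu)^j\le\mu^{-c/2}/5 .$$
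In particular, each best DAG has probability at least $2/5$.

We claim that no sequence $\emptyset=W_0,\ldots,W_t=V$ satisfies $|W_i\setminus W_{i-1}|\le k$ and $\delta(W_i)\le w-k$ throughout. Following Bienstock and Seymour (1991), choose such a sequence of a given length that minimizes first $\sum\delta(W_i)$ and then $\sum|W_i|$.

Suppose $W_{i-1}\not\subseteq W_i$. By submodularity, either $\delta(W_{i-1}\cup W_i)<\delta(W_i)$ or $\delta(W_{i-1}\cap W_i)\le\delta(W_{i-1})$. Replacing $W_i$ by the union, or $W_{i-1}$ by the intersection, contradicts minimality. So the sets are nested.

Form the $i$th bag from $W_i\setminus W_{i-1}$ and the nodes of $W_{i-1}$ that have a neighbor outside $W_{i-1}$. These bags give a path decomposition of width below $w$, which proves the claim.

Let $\mathcal X$ consist of the states reachable from $W=\emptyset$ through states with $\delta\le w-k$. It excludes $W=V$. The flow out of it is at most $\pi(\delta\ge w-k+1)$. Now apply (1). □

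For bounded degree the lower bound is $\rho^{\Omega(w)}$ when $k$ is fixed, matching Theorem 5 up to a constant in the exponent. Complete binary trees give $n^{\Omega(\log n)}$. Thus treewidth cannot replace pathwidth without a further condition such as the margin.

### 6.2 DEPENDENCE ON THE SCORES

**Proposition 11.** *Consider modular posteriors with $K=2$, integer weights given in binary, and $p_H\ge2/3$ for some graph $H$ of pathwidth at most two. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples from all of them within total variation distance $1/4$.*

*Proof.* By Valiant and Vazirani (1986), it suffices to find the solution of a uniquely satisfiable 3-CNF formula. We encode it as a path that avoids forbidden pairs (Gabow et al., 1976).

Build a digraph from a source $y$ to a sink $z$ as a series of stages, each consisting of parallel branches of equal length. There is one stage per variable, with a branch for each value. There is one stage per clause, with a branch for each satisfying assignment of its variables. Whenever a variable branch contradicts a clause branch, pair a fresh node on one with a fresh node on the other. Then the $y$–$z$ paths that contain no pair correspond bijectively to solutions.

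Let the digraph have $n$ nodes. Allow the following parent sets, where score $j$ means weight $20^{nj}$:

- $\emptyset$, with score $0$;
- $\{u\}$, with score $3n$, for each predecessor $u$ in the digraph;
- $\{z\}$, with score $3n+1$, for nodes other than $y$ and $z$;
- $\{z,v'\}$, with score $3n+2$, for a node paired with $v'$.

An optimal DAG has no root except $y$. The ancestors of $z$ cannot have $z$ as a parent, so they form a $y$–$z$ path. Beyond $3n(n-1)$, the score is at most the number of nodes off the path plus the number of pairs not contained in it. This bound is attainable.

Hence every optimal DAG uses the unique valid path, makes $z$ a parent of all other nodes, and has one arc within each pair. Deleting $z$ from the common skeleton leaves disjoint caterpillars, so the pathwidth is at most two. There are at most $9^n$ DAGs, so the optimal ones have probability at least $2/3$. A sample therefore reveals the solution with probability at least $5/12$. □

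### 6.3 THE ORIGINAL MOVES ON LAYERINGS

Layering-MCMC uses relocate, swap, and re-partition moves. Each is a Metropolis–Hastings step on the layering, or on a compatible partition, whose proposal is invariant under relabeling the nodes. The same holds for the split, join, and swap moves of partition-MCMC, which is the case $M=1$.

**Proposition 12.** *There are modular posteriors with $K=1$ on which structure-MCMC has relaxation time $O(n^7)$, while every chain made of such moves has relaxation time $2^{\Omega(n)}$ for all $M\le n/3$.*

*Proof.* Let $H$ consist of two stars with $m$ leaves each. Let each node be a root or take one neighbor as its parent, with weight 19. Then $p_H=1$, $w=1$, and $\rho=O(n)$, so Theorem 5 gives the upper bound.

The stars are independent. Each center is a root with probability $20/(20+19m)$, and otherwise lies in the second part of the root-partition. Given the center's parent set, each remaining leaf is independently a root with probability $1/20$. So, except with probability $2^{-\Omega(m)}$, each star has at least $0.9m$ non-root leaves. These lie in the part that follows the center.

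Call a state *joint* if some layer has at least $0.9m$ leaves of each star. Call it *split* if some layer has at least $0.9m$ leaves of the first star and none of the second. For large $m$ such a layer has more than $M$ nodes, so it is a single part. Hence a layering has the same type as its compatible partitions. Joint states have probability $\Omega(1)$, split states $\Omega(1/m)$, and all others $2^{-\Omega(m)}$.

In a joint state, let $U$ be the set of leaves in the large layer. The proposal distribution is invariant under permutations of $U$. A split proposal has a class whose intersection with $U$ has size at least $0.8m$ and lies in the first star. At most $5/9$ of $U$ belongs to that star. So a split state is proposed with probability at most $n(5/9)^{0.8m}$.

The flow out of the joint states is therefore $2^{-\Omega(m)}$, and (1) gives the lower bound. □

## 7 CONCLUDING REMARKS

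We have shown that the width of the posterior controls the mixing of standard DAG samplers, even when all arcs are candidates. For layering-MCMC, the worst-case behavior depends on the moves. Its original moves can need exponential time on a forest. A collapsed node move gives it the guarantee of Theorem 5. Under a margin condition, joint resampling of constantly many nodes removes all false local optima and makes the relaxation bound independent of the sample size.

The results have limits. The polynomial exponents can be large, and we make no claim about practical running times. The large-sample application in Section 5 uses an arc penalty proportional to $N$. Moreover, one graph $H$ must capture a noticeable share of the posterior, which can fail when a weak prior admits many spurious arcs.

The main open question is whether $p_H$ can be replaced by the total probability of all DAGs of pathwidth at most $w$. Splicing preserves acyclicity in that setting too. However, the separation then depends on the destination DAG, and our encoding no longer determines the pair.
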